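# When Exact Average Consensus Needs an Anchor: A Converse for Noisy Links and Its Memory Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Chen and Larsson proposed keeping each agent's initial value as an *anchor* in order to reach exact average consensus over noisy links. We prove a converse. Suppose the channel is *regular*: the received signals have a positive density with respect to a fixed product measure, as under independent Gaussian link noise. Then, in every protocol that converges almost surely to the exact average, each agent's memory determines its initial value at every iteration, and these anchors alone determine the limit. The protocol may be nonlinear, time-varying, privately randomized and coded.

We then find the memory cost, not counting the iteration index. For $d$-dimensional values and martingale difference disturbances, continuous deterministic protocols whose noise-free runs converge uniformly on bounded sets need exactly $2d$ real registers per agent, whereas $d$ suffice without noise. For the rounded average of $b$-bit values over Gaussian links, $b\ge5$, we show that $2b+1$ bits per agent suffice. This is optimal on every connected graph with $N\ge 2^{b+1}$ agents and degrees below $N/2-1$. For independent identical links, regularity is the exact dividing line: without it, the rounded average can be computed with $b+O(\log N)$ bits and no anchor.

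## I. INTRODUCTION

In the average consensus problem, $N$ agents with initial values $\theta_1,\dots,\theta_N$ must all learn $x^*=\frac1N\sum_i\theta_i$ by exchanging messages with their neighbors. Over ideal links, each agent can repeatedly replace its state by a weighted average of nearby states [2]. It may forget its initial value at once, because the network sum is conserved.

Link noise destroys this conservation law [3]. Suppose agent $i$ receives $y_{ij}[t]=x_j[t]+\epsilon_{ij}[t]$ from each neighbor $j\in\mathcal N_i$. Decaying stepsizes restore agreement, but on a random value [4]–[7]. Several algorithms counter the drift by feeding the initial value back into the update [8]–[10]. Deng, Chen and Larsson [1] identified their common structure as a decentralized gradient step, which they call anchor-based average consensus (AAC):

$$
x_i[t+1]=x_i[t]+\alpha[t]\sum_{j\in\mathcal N_i}w_{ij}\big(y_{ij}[t]-x_i[t]\big)-\eta[t]\big(x_i[t]-\theta_i\big).\tag{1}
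$$

Their result [1, Theorem 1] is as follows. Let $\mathbf W=[w_{ij}]$ be symmetric, with $\mathbf W\mathbf 1=\mathbf 1$ and with $\mathbf W-\mathbf 1\mathbf 1^\top/N$ of spectral radius below one. Let both stepsizes lie in $(0,1)$ and be non-increasing, non-summable and square-summable, with $\sum_t\eta[t]^2/\alpha[t]<\infty$. Then (1) converges almost surely to $x^*$ under every martingale difference disturbance with bounded conditional second moments. With $\eta=0$ it generally does not.

This compares two recursions, and leaves open whether anchoring is a requirement of the problem. An agent might instead use error-correcting codes or acknowledgements to hand its value over to the network, and then reuse its memory. We settle this question and find the memory that exactness requires.

- **Anchoring is necessary.** On a regular channel, every exact protocol keeps every initial value in its owner's memory forever (Theorem 1). Over Gaussian links, an exact linear two-register protocol that broadcasts its estimates and preserves noise-free consensus eventually has the form (1), with general gains (Corollary 1).
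- **Noise doubles the memory.** AAC has the fewest registers among continuous deterministic protocols that tolerate the same disturbances and converge locally uniformly without noise (Theorem 2). For $b$-bit values on a regular channel, about $2b$ bits are needed (Theorem 3).
- **One further bit is enough.** For $b\ge5$, an anonymous randomized protocol with $2b+1$ bits is exact on every strongly connected network with unknown nonnegative weights (Theorem 4).
- **The condition on the links is sharp.** For $b$-bit values and independent identical links, anchoring is forced if and only if the channel is regular (Theorem 5).

The earlier work on memory that is closest to ours concerns noise-free links. Smooth single-register algorithms are slow [11], and finite automata can compute quantized averages [12], [13]. We know of no earlier converse for general protocols over noisy links. Ours adapts the rectangle argument of communication complexity [14], and is related to the conflict between differential privacy and exact averaging [15]. Our protocol builds on Cover's run test [16], constant-width AND–OR tests [17] and leader election by beeps [18]. The distinction between links in Theorem 5 is familiar from feedback communication [19].

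## II. PRELIMINARIES ON PROTOCOLS AND NOISY LINKS

### A. Protocols and Exact Consensus

Throughout, $N\ge2$, all spaces are standard Borel, and all maps are measurable. Two measures are *equivalent* if they have the same null sets.

**Definition 1 (Protocol).** Agent $i$ has a memory $s_i[t]\in\mathcal S_i$, where $s_i[0]$ is a function of $\theta_i$. Its estimate $x_i[t]$ is a function of $s_i[t]$. In iteration $t$, the agent

1. transmits a signal $u_i[t]$, drawn from a law that depends on $s_i[t]$;
2. receives a signal $y_i[t]$;
3. draws $s_i[t+1]$ from a law that depends on $(s_i[t],u_i[t],y_i[t])$.

All draws use fresh private randomness. All rules, including the one for the estimate, may depend on $i$, on $t$ and on the network.

The initial value enters only at $t=0$, so an agent that needs it later must store it. The memory of AAC is $(\theta_i,x_i[t])$. We say that agent $i$ has $m$ *registers* if $\mathcal S_i=\mathbb R^m$, and $m$ *bits* if $|\mathcal S_i|\le2^m$. As with the stepsizes in (1), the index $t$ is not counted.

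We study two problems. In the *real problem*, $\theta_i\in\mathbb R^d$ and the target is $f(\boldsymbol\theta)=x^*$. In the *$b$-bit problem*, $\theta_i\in\{0,\dots,Q-1\}$ with $Q=2^b$, and the target is $f(\boldsymbol\theta)=\lfloor x^*+1/2\rfloor$.

**Definition 2.** A protocol is *exact* if, for every input $\boldsymbol\theta$, all estimates converge almost surely to $f(\boldsymbol\theta)$. It is *anchored* if there are maps $A_{i,t}$ such that, for all $i$, $t$ and $\boldsymbol\theta$,

$$
A_{i,t}(s_i[t])=\theta_i\quad\text{almost surely.}\tag{2}
$$

For the real problem, exactness is the property called E-ASAC in [1].

### B. Assumptions on the Links

We use two link models. Independent Gaussian link noise satisfies both.

**Assumption 1 (Regular channel).** Given the past and the transmissions $\mathbf u[t]=\mathbf u$, the vector $\mathbf y[t]=(y_1[t],\dots,y_N[t])$ has a density $g(\mathbf y\mid\mathbf u)\in(0,\infty)$ with respect to a fixed product probability measure $\rho_1\otimes\dots\otimes\rho_N$.

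This covers additive Gaussian noise with any nonsingular covariance, with or without unobserved i.i.d. fading. It also covers independent binary symmetric links.

**Assumption 2 (Martingale difference disturbances).** The signals are real vectors, and

$$
y_i[t]=\mathbf H_i\mathbf u[t]+e_i[t+1]\tag{3}
$$

for fixed matrices $\mathbf H_i$. Let $\mathcal F_t$ contain everything up to and including $\mathbf u[t]$, private draws included. For some finite $\sigma$ and all $i,t$,

$$
\mathbb E\big[e_i[t+1]\mid\mathcal F_t\big]=0,\qquad \mathbb E\big[\|e_i[t+1]\|^2\mid\mathcal F_t\big]\le\sigma^2 .
$$

We call such a disturbance *admissible at level $\sigma$*. Up to a factor $N$ in $\sigma^2$, this is the disturbance model of [1]. Equation (3) allows an agent to observe its links separately or only through a weighted sum.

## III. THE NECESSITY OF STATE ANCHORING

**Theorem 1 (Anchoring is necessary).** Let Assumption 1 hold, and consider an exact protocol for either problem.

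(a) The protocol is anchored.

(b) The anchors alone determine the limit. Precisely, take $N$ independent executions with arbitrary inputs, give agent $i$ the memory $s_i$ that it has at time $t$ in the $i$th execution, and continue from iteration $t$. Then all estimates converge almost surely to $f(A_{1,t}(s_1),\dots,A_{N,t}(s_N))$.

By part (b), an exact protocol cannot rely on any relation between the memories of different agents, such as a conserved sum. The next two subsections give the proof.

### A. Decoupling the Agents

Fix $t$. In the *decoupled execution*, the signals $y_i[r]$ with $r<t$ are drawn independently from $\rho_i$, whatever is transmitted. The true channel is used from iteration $t$ on. In this execution the memories at time $t$ are independent, and the law of $s_i[t]$ depends on the input only through $\theta_i$. Call this law $\nu_{i,t}^{\theta_i}$, and put $\nu_t^{\boldsymbol\theta}=\bigotimes_i\nu_{i,t}^{\theta_i}$.

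**Lemma 1.** Under Assumption 1, the law of $\mathbf s[t]$ in the true execution is equivalent to $\nu_t^{\boldsymbol\theta}$. If the protocol is exact and is started at iteration $t$ from $\mathbf s[t]\sim\nu_t^{\boldsymbol\theta}$, then all estimates converge almost surely to $f(\boldsymbol\theta)$.

*Proof.* Let $\mathbb P$ and $\tilde{\mathbb P}$ be the laws of the entire true and decoupled executions. They are built from the same transition kernels, except for the first $t$ channel uses. Hence

$$
\frac{d\mathbb P}{d\tilde{\mathbb P}}=\prod_{r<t}g(\mathbf y[r]\mid\mathbf u[r])\in(0,\infty).
$$

The two laws therefore have the same null sets. Apply this to events determined by $\mathbf s[t]$, and to the event that convergence to $f(\boldsymbol\theta)$ fails. ∎

### B. Reading the Anchor from the Memory

Fix $i$, $t$ and initial values $\boldsymbol\vartheta$ for the other agents. Given $s\in\mathcal S_i$, start the protocol at iteration $t$ with $s_i[t]=s$ and with independent $s_j[t]\sim\nu_{j,t}^{\vartheta_j}$ for $j\ne i$. Define, coordinate by coordinate,

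$$
\Phi_{\boldsymbol\vartheta}(s)=\tan\mathbb E\Big[\limsup_{r\to\infty}\ \arctan x_i[r]\Big],
$$

with value $0$ where the tangent is undefined. This is a measurable function of $s$, and it does not involve $\theta_i$.

If $s$ is drawn from $\nu_{i,t}^a$, then $x_i[r]\to f(a,\boldsymbol\vartheta)$ almost surely by Lemma 1. By Fubini's theorem, for every $a$,

$$
\Phi_{\boldsymbol\vartheta}(s)=f(a,\boldsymbol\vartheta)\quad\text{for }\nu_{i,t}^a\text{-almost every }s.\tag{4}
$$

For the real problem, set $A_{i,t}=N\Phi_{\mathbf 0}$. For the $b$-bit problem, let $\boldsymbol\vartheta_k$ consist of $k$ ones and $N-1-k$ zeros. Hermite's identity gives

$$
\sum_{k=0}^{N-1}\Big\lfloor\frac{a+k}{N}+\frac12\Big\rfloor=a+\Big\lfloor\frac N2\Big\rfloor,
$$

so we set $A_{i,t}=\sum_{k=0}^{N-1}\Phi_{\boldsymbol\vartheta_k}-\lfloor N/2\rfloor$.

In both cases, (4) shows that $A_{i,t}=a$ holds $\nu_{i,t}^a$-almost everywhere. By Lemma 1, the true law of $s_i[t]$ is equivalent to $\nu_{i,t}^{\theta_i}$, whatever the other initial values are. This proves (a).

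For (b), let $a_i$ be the initial value of agent $i$ in the $i$th execution. The law of $(s_1,\dots,s_N)$ is a product of laws equivalent to the $\nu_{i,t}^{a_i}$, so it is equivalent to $\nu_t^{\mathbf a}$. By Lemma 1 the limit is almost surely $f(\mathbf a)$, and $a_i=A_{i,t}(s_i)$ by (a). ∎

### C. The Decentralized Gradient Form Is Forced

**Corollary 1.** Let $d=1$, and let the agents broadcast their estimates over links with independent Gaussian noise. Consider an exact deterministic linear protocol with at most two registers per agent. Suppose that, without noise and with equal initial values, all estimates stay at that value. Then, for all large $t$,

$$
x_i[t+1]=x_i[t]+\sum_{j\in\mathcal N_i}\alpha_{ij}[t]\big(y_{ij}[t]-x_i[t]\big)-\eta_i[t]\big(x_i[t]-\theta_i\big)\tag{5}
$$

with deterministic gains. For each $i$, $\eta_i[t]\neq0$ infinitely often.

*Proof.* By linearity, $s_i[t]=\theta_i\mathbf v_t+\mathbf R_t\mathbf z$ and $x_i[t]=\mathbf c_t^\top s_i[t]$, where $\mathbf z$ stacks the past receptions of agent $i$. Thus $\nu_{i,t}^a$ is equivalent to Lebesgue measure on the affine space $a\mathbf v_t+\operatorname{range}\mathbf R_t$. By Theorem 1, $\mathbf v_t\notin\operatorname{range}\mathbf R_t$. So some linear functional equals $1$ on $\mathbf v_t$ and vanishes on $\operatorname{range}\mathbf R_t$, and it returns $\theta_i$.

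If $\mathbf c_t^\top\mathbf R_t=0$ infinitely often, then $\theta_i=0$ gives $x_i[t]=0$ infinitely often, whatever the average is. This contradicts exactness. Hence, for large $t$, the reachable memories span two dimensions, and $(\theta_i,x_i[t])$ are linear coordinates on the memory.

It follows that $x_i[t+1]$ is a linear combination of $\theta_i$, $x_i[t]$ and the $y_{ij}[t]$. The hypothesis on equal initial values makes the coefficients sum to one, which gives (5). If $\eta_i[t]$ were eventually zero, agent $i$ could eventually store $x_i[t]$ alone. That would be an exact linear protocol whose reachable memories span at most one dimension, which we have just excluded. ∎

## IV. THE MEMORY COST OF EXACT CONSENSUS

An agent has to hold its anchor and its estimate at the same time. The next two theorems show that these cannot be packed into the space of one value.

**Theorem 2 (Real registers).** Fix $\sigma>0$ and a channel of the form (3). Consider a deterministic protocol for the real problem with Euclidean memories and continuous rules. Suppose it is exact under every disturbance admissible at level $\sigma$, and its noise-free run converges uniformly on bounded sets of inputs. Then every agent has at least $2d$ registers.

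Applied to each coordinate, AAC meets these hypotheses with exactly $2d$ registers. Its noise-free convergence is uniform on bounded sets because it is linear. Without noise, $d$ registers suffice [2].

**Theorem 3 (Finite memory).** Consider the $b$-bit problem.

(a) Under Assumption 1, every agent in an exact protocol has at least $2^{2b-1}$ memory states.

(b) Suppose in addition that the law of $y_i[t]$ given $\mathbf u[t]$ depends only on the $u_j[t]$ with $j\in\mathcal N_i$. If $N\ge2^{b+1}$ and $|\mathcal N_i|<N/2-1$ for all $i$, then some agent has more than $2^{2b}$ states.

(c) On a channel of the form (3), suppose that all estimates converge to $f(\boldsymbol\theta)$ with probability at least $\gamma>1/2$, for every input and every admissible disturbance of every finite level. Then every agent has at least $(2\gamma-1)2^{2b-1}/N$ states.

Part (c) shows that the doubling does not come only from asking for probability one. If the noise level is unknown, as it is for AAC, a success probability of $0.51$ already costs $2b-\log_2N-7$ bits.

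### A. Steering the Network by an Admissible Disturbance

**Lemma 2.** Let $\bar{\mathbf e}$ be a disturbance that vanishes after time $t$. Suppose each $\bar{\mathbf e}[r+1]$ is a function of the history up to $\mathbf u[r]$ and of independent auxiliary randomness.

(a) With probability arbitrarily close to one, the run under $\bar{\mathbf e}$ coincides with the run under an admissible disturbance of some finite level.

(b) If $\bar{\mathbf e}$ is deterministic, then for every $\sigma>0$ some disturbance admissible at level $\sigma$ equals $\bar{\mathbf e}$ with positive probability.

*Proof.* Put $\mathbf e[r]=\xi_r\,\bar{\mathbf e}[r]\,\mathbb 1\{\|\bar{\mathbf e}[r]\|\le B\}$. Here the $\xi_r$ are fresh independent variables, equal to $1$ with probability $\pi$ and to $-\pi/(1-\pi)$ otherwise. This disturbance is conditionally centered, with conditional second moment at most $B^2\pi/(1-\pi)$.

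The runs coincide with probability at least $\pi^t\,\mathbb P(\max_r\|\bar{\mathbf e}[r]\|\le B)$, where the last probability refers to the run under $\bar{\mathbf e}$. For (a), let $B\to\infty$ and $\pi\to1$. For (b), take $B=\max_r\|\bar{\mathbf e}[r]\|$ and $\pi$ small. ∎

### B. Real Registers: Proof of Theorem 2

Suppose agent $i$ has $m\le2d-1$ registers. Fix $t$ and $j\ne i$, and consider the inputs with $\|\theta_i\|^2+\|\theta_j\|^2=1$ and all other entries zero. These form a sphere $S^{2d-1}$, on which the noise-free memory $s_i[t]$ is a continuous function.

The Borsuk–Ulam theorem states that a continuous map $S^k\to\mathbb R^m$ with $m\le k$ takes the same value at some pair of antipodal points [20]. So, for some $\boldsymbol\theta$ on the sphere, $s_i[t]$ is the same in the noise-free runs from $\boldsymbol\theta$ and $-\boldsymbol\theta$.

Let $\boldsymbol\theta'$ be $\boldsymbol\theta$ with its $i$th entry negated. Starting from $\boldsymbol\theta'$, choose a deterministic disturbance such that, in the first $t$ iterations,

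- agent $i$ receives the signals of the noise-free run from $-\boldsymbol\theta$;
- every other agent receives the signals of the noise-free run from $\boldsymbol\theta$.

Let the disturbance vanish afterwards. At time $t$, all memories are those of the noise-free run from $\boldsymbol\theta$, so the estimates converge to $f(\boldsymbol\theta)$. By Lemma 2(b) and exactness, they also converge to $f(\boldsymbol\theta')$. Hence $\theta_i=0$ and $\|\theta_j\|=1$.

The averages of $\pm\boldsymbol\theta$ are thus $\pm\theta_j/N$, while $x_i[t]$ is the same for both inputs. For one of them the error is at least $1/N$. Since $t$ was arbitrary, this contradicts uniform convergence. ∎

### C. Finite Memory: Proof of Theorem 3

Call $(a,v)$ *feasible* if some input has $\theta_i=a$ and $f(\boldsymbol\theta)=v$. For fixed $a$, the sum of the initial values ranges over $(N-1)(Q-1)+1$ consecutive integers. Each value of $f$ comes from at most $N$ of them. So at least $Q/2$ values $v$ are feasible with each $a$.

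*Part (a).* Assume $\mathcal S_i$ is finite, and let $\mathcal R_{i,t}^a$ be the support of $\nu_{i,t}^a$. By Theorem 1, these $Q$ sets are disjoint. If $(a,v)$ is feasible, exactness and Lemma 1 show that, for all large $t$, $\mathcal R_{i,t}^a$ contains a state with estimate $v$. Hence $|\mathcal S_i|\ge Q^2/2$.

*Part (b).* Suppose every agent has at most $Q^2$ states. Since $N\ge2Q$, every pair $(a,v)$ is feasible: give all other agents the value $v$. By the count in (a), there is a $T_0$ such that, for $t\ge T_0$, each $\mathcal R_{i,t}^a$ contains exactly one state with each estimate. Let $z_{i,t}(a)$ be the one with estimate $0$, and define

$$
h_{i,t}(\boldsymbol\theta)=\mathbb P\big(x_i[t+1]\ne0\ \big|\ s_j[t]=z_{j,t}(\theta_j)\text{ for all }j\big).
$$

This depends only on the entries of $\boldsymbol\theta$ in $\mathcal N_i\cup\{i\}$.

Let $\boldsymbol\theta^{(i)}$ equal one on $\mathcal N_i\cup\{i\}$ and zero elsewhere. Then $h_{i,t}(\boldsymbol\theta^{(i)})=h_{i,t}(\mathbf 1)$, and the degree bound gives $f(\boldsymbol\theta^{(i)})=0$. For this input there is therefore a $T\ge T_0$ such that, with positive probability, all estimates are zero at all times $t\ge T$. By the Markov property, this probability is at most $\prod_{t\ge T}(1-h_{i,t}(\mathbf 1))$. Consequently $\sum_th_{i,t}(\mathbf 1)<\infty$ for every $i$.

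Now take the input $\mathbf 1$, and choose $T\ge T_0$ with $\sum_i\sum_{t\ge T}h_{i,t}(\mathbf 1)<1$. By Lemma 1, the configuration $(z_{j,T}(1))_j$ has positive probability at time $T$. From there, a union bound shows that all estimates stay zero forever with positive probability. This contradicts $f(\mathbf 1)=1$.

*Part (c).* Fix a feasible pair $(a,v)$ and an input $\boldsymbol\theta$ that realizes it. Run the protocol from the input $(a,\mathbf 0)$ under the following disturbance. In the first $t$ iterations, agent $i$ interacts without noise with simulated copies of the other agents, started from $\boldsymbol\theta$, while the actual other agents receive zeros. Afterwards there is no noise.

Then $s_i[t]$ has the same law as in the noise-free run from $\boldsymbol\theta$. So $x_i[t]=v$ with probability at least $\gamma-o(1)$ as $t\to\infty$. By Lemma 2(a), the estimates converge to $f(a,\mathbf 0)$ with probability at least $\gamma$.

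The other memories at time $t$ are independent of $s_i[t]$, and their law does not depend on $(a,v)$. A randomized decoder that is given only $s_i[t]$ can therefore sample them and continue the run. It recovers the pair $(f(a,\mathbf 0),v)$ with probability at least $2\gamma-1-o(1)$.

There are at least $(Q/N)(Q/2)$ distinct such pairs. For a decoder whose input takes $|\mathcal S_i|$ values, the success probabilities over distinct messages sum to at most $|\mathcal S_i|$. Letting $t\to\infty$ gives the bound. ∎

## V. ONE BIT BEYOND THE ANCHOR AND THE ESTIMATE

AAC needs unbounded precision, because its increments tend to zero. We now show that the bound of Theorem 3(b) is attained, under weaker assumptions on the network than those of AAC. The agents transmit $u_j[t]\in\{0,1\}$ and observe only

$$
y_i[t]=\sum_{j\ne i}w_{ij}u_j[t]+e_i[t+1].\tag{6}
$$

The weights are nonnegative, and the positive ones form a strongly connected directed graph. Let $\mu$ be the smallest positive weight.

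**Theorem 4 (Achievability).** For every $b\ge5$, there is a randomized protocol with $2b+1$ bits per agent that is exact for the $b$-bit problem on every such network, under every admissible disturbance. All agents use the same rules, which do not depend on $N$, the weights or $\sigma$. For each $\varepsilon\in(0,1)$, the time $\tau$ after which all estimates remain correct satisfies

$$
\mathbb E[\tau]\le C(\varepsilon,\sigma,\mu)\,(bN)^{2+\varepsilon}.
$$

The protocol runs in epochs $k=1,2,\dots$, with parameters

$$
n=2^k,\qquad J=\lceil7\log_2(bn)\rceil,\qquad\kappa=\lceil J^{1/6}\rceil\ge2 .
$$

Every loop below has a length determined by $b$ and $k$. Loop indices are thus functions of $t$ and need not be stored. Local steps between subroutines are carried out within a single update.

### A. Detecting a Transmission with Four States

Let $[y]$ denote $y$ clipped to $[-\kappa^2,\kappa^2]$. In each iteration, a listening agent tosses a coin with heads probability $\frac12+[y_i[t]]/(2\kappa^2)$. Put

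$$
p_0=\frac{1+\kappa^{-3}}2,\quad p_1=\frac{1+3\kappa^{-3}}2,\quad \ell=\kappa^3\lceil\log_2 8J\rceil,\quad K=\Big\lfloor\frac{p_0^{-\ell}}2\Big\rfloor .
$$

A *test* consists of $J$ groups, each made of $K$ runs of $\ell$ tosses. A group passes if one of its runs is all heads. The test *fires* if all groups pass. Four states suffice: an earlier group failed; the current group has passed; the current run is all heads so far; the current run is broken.

Since $\ell=O(\sqrt J\log J)$, a test lasts $JK\ell\le J\ell2^\ell=(bn)^{o(1)}$ iterations.

**Lemma 3.** Let $\kappa\ge\max(\sigma^2,4/\mu)$, and let the transmissions be constant during a test. Given the past, with probability at least $1-2^{-J}$ the test fires if and only if some in-neighbor transmits $1$.

*Proof.* All expectations are conditional on the past. We use $(z-a)_+\le z^2/(4a)$ for $a>0$. If no in-neighbor transmits $1$, then $y=e$ and

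$$
\mathbb E\,[y]\le\mathbb E(-e-\kappa^2)_+\le\frac{\sigma^2}{4\kappa^2}\le\frac1\kappa ,
$$

where $\mathbb E\,[y]$ is the mean of the clipped value. Otherwise $y\ge4/\kappa+e$. Since $4/\kappa\le\kappa^2/2$, monotonicity of clipping gives

$$
\mathbb E\,[y]\ge\frac4\kappa-\mathbb E\Big(e-\frac{\kappa^2}2\Big)_+\ge\frac4\kappa-\frac{\sigma^2}{2\kappa^2}\ge\frac3\kappa .
$$

Each toss thus has conditional heads probability at most $p_0$ in the first case, and at least $p_1$ in the second.

In the first case, each group passes with conditional probability at most $Kp_0^\ell\le1/2$. The test fires with probability at most $2^{-J}$.

In the second case, $p_1/p_0\ge1+\kappa^{-3}$ gives $(p_1/p_0)^\ell\ge8J$. Also $K\ge p_0^{-\ell}/4$, because $p_0^{-\ell}\ge2$. Each group therefore fails with conditional probability at most $\exp(-Kp_1^\ell)\le e^{-2J}$. Finally, $Je^{-2J}\le2^{-J}$. ∎

### B. The Sign of a Network Sum with Thirty States

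*Flood.* Some agents, the sources, start out *informed*. In each of $n$ stages, informed agents transmit $1$. The others transmit $0$, run a test, and become informed if it fires. This takes five states. If $n\ge N$ and no test errs, then everyone ends up informed when there is a source, and nobody does otherwise.

*Election.* Each candidate raises a flag, and $J$ floods follow. In each flood, a flagged agent uses a fair coin to decide whether to be a source. An agent that becomes informed through a test lowers its flag.

If the floods are correct, a nonempty flagged set never becomes empty. Two candidates can both survive only if all their $J$ coins agree. For the analysis, let every agent draw these coins, whether it uses them or not.

Call an epoch *good* if $n\ge N$, no test errs, and no two agents draw the same $J$ coins in any election. In a good epoch, every election with a candidate has exactly one winner.

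*Sign test.* Each agent has an integer $z_i$ with $|z_i|<2^{b+1}$, which it can recompute from the rest of its memory and from $t$. The goal is to decide whether $Z=\sum_iz_i\ge0$. Each agent starts a counter $c_i$ at $0$. For $\lambda=0,\dots,b$, the agents do the following.

1. Add the digit $\lfloor z_i/2^\lambda\rfloor\bmod2$ to $c_i$, so that $c_i\in\{0,1,2\}$.
2. Hold $n$ successive elections among the agents with $c_i=1$. The winner sets $c_i=0$ in odd-numbered elections and $c_i=2$ in even-numbered ones.
3. Replace $c_i$ by $\lfloor c_i/2\rfloor$.

In a good epoch, step 2 leaves no counter equal to $1$, and steps 2 and 3 replace the total of the counters by the integer part of its half. By induction, after round $\lambda$,

$$
\Big\lfloor\frac Z{2^{\lambda+1}}\Big\rfloor=\sum_i\Big(\Big\lfloor\frac{z_i}{2^{\lambda+1}}\Big\rfloor+c_i\Big).\tag{7}
$$

After the last round, each agent adds $\lfloor z_i/2^{b+1}\rfloor\in\{-1,0\}$ to $c_i$. Now $c_i\in\{-1,0,1\}$, and by (7), $Z\ge0$ if and only if $\sum_ic_i\ge0$. The agents then repeat the following $n$ times.

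1. Flood from the agents with $c_i=1$.
2. Elect one of the informed agents with $c_i=-1$, which sets $c_i=0$.
3. Elect one of the agents with $c_i=1$, which sets $c_i=0$.

In a good epoch, a counter equal to $-1$ remains if and only if $Z<0$. A final flood from the agents with $c_i=-1$ tells everyone the answer. At any time, the counter, the flag and the flood state take at most $3\cdot2\cdot5=30$ values.

### C. Sharing Memory between Work and Estimate

We use the equivalence

$$
f(\boldsymbol\theta)\ge v\iff\sum_i(2\theta_i+1-2v)\ge0,\qquad v\in\{0,\dots,Q-1\}.\tag{8}
$$

To *compare with $v$* means to run the sign test on $z_i=2\theta_i+1-2v$.

Agent $i$ stores its anchor $\theta_i$, a number $h_i\in\{0,\dots,2^{b-5}-1\}$, and a six-bit cell. When the agent is *asleep*, the cell holds a residue $r_i\in\{0,\dots,31\}$. When it is *awake*, the cell holds one of the 30 working states. Since $32+30\le64$, the total is $b+(b-5)+6=2b+1$ bits.

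Each epoch has 32 phases $r=0,\dots,31$. The estimate of a sleeping agent is $32h_i+r_i$, initially equal to $\theta_i$. The estimate of an agent awake in phase $r$ is $32h_i+r$. Sleeping agents transmit $1$ and ignore what they receive. At the start of phase $r$, the agents with $r_i=r$ wake up. While awake, they do the following.

1. **Check that everyone is awake.** Run a flood whose only sources are the sleeping agents. An agent that ends up informed falls asleep with $r_i=(r+1)\bmod32$.
2. **Recompute the high digits.** For $\beta=b-6,\dots,0$, compare with $32\big(2^{\beta+1}\lfloor h_i/2^{\beta+1}\rfloor+2^\beta\big)$. Set binary digit $\beta$ of $h_i$ to $1$ if the sum is nonnegative, and to $0$ otherwise.
3. **Recompute the residue.** For $r'=31,\dots,1$, compare with $32h_i+r'$. If the sum is nonnegative, fall asleep with $r_i=r'$. An agent still awake at the end falls asleep with $r_i=0$.

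**Lemma 4.** At the end of a good epoch, all estimates equal $f(\boldsymbol\theta)$. If they already do so at its start, they do so throughout the epoch.

*Proof.* Let $\bar r$ be the largest residue at the start. In each phase $r<\bar r$ some agent sleeps, so step 1 moves all awake agents to residue $r+1$. In phase $\bar r$, everyone is therefore awake, and step 1 informs nobody.

By (8) and induction on the digits, all agents compare with the same values in step 2, and they obtain $h_i=\lfloor f(\boldsymbol\theta)/32\rfloor$. Step 3 then gives $r_i=f(\boldsymbol\theta)\bmod32$.

Once all estimates are correct, in each phase either nobody or everybody wakes up. Waking up does not change an estimate, and steps 2 and 3 rewrite the same digits. ∎

*Proof of Theorem 4.* An epoch contains $O(b)$ sign tests, hence $O(b^2n)$ elections and $O(b^2nJ)$ floods of $n$ stages each. So epoch $k$ ends at a time $T_k\le C_\varepsilon(b2^k)^{2+\varepsilon}$.

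Let $k_0$ be the first epoch with $n\ge N$ and $\kappa\ge\max(\sigma^2,4/\mu)$. Then $2^{k_0}\le C(\sigma,\mu)N$. By Lemma 3 and a union bound, an epoch $k\ge k_0$ fails to be good with probability

$$
O\big(b^2n^3J\,2^{-J}\big)=O\big((b2^k)^{-3}\big).
$$

By the Borel–Cantelli lemma, almost surely all late epochs are good. Lemma 4 then gives exactness. It also gives

$$
\tau\le T_{k_0}+\sum_{k\ge k_0}T_{k+1}\,\mathbb 1\{\text{epoch }k\text{ is not good}\}.
$$

For $\varepsilon<1$, the expectation of the sum is bounded by a convergent geometric series. This proves the bound on $\mathbb E[\tau]$. ∎

**Remark 1.** Access to the index $t$ is a real resource [21], and some such resource is unavoidable. Under Assumption 1, no finite-memory protocol with time-invariant rules is exact for the $b$-bit problem.

To see this, note that from the input $\mathbf 0$ its Markov chain must enter a closed class in which all estimates are zero. Let $s$ be a state of agent $i$ in that class. By regularity, the states reachable from $s$ do not depend on the other agents, so all of them have estimate zero. By Lemma 1, $s$ is also reached with positive probability when the other agents start from $1$, and then the target is $1$.

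## VI. WHICH LINKS FORCE AN ANCHOR?

Let the network be a connected undirected graph. Suppose each agent observes its incoming links separately, and each use of a directed link is an independent draw from one law $P(\cdot\mid u)$. Assume these laws are not all identical, since otherwise no communication is possible.

**Theorem 5 (Dichotomy).** For the $b$-bit problem, the following holds.

(a) If the laws $P(\cdot\mid u)$ are all equivalent, every exact protocol is anchored. For $b\ge5$, the least sufficient number of bits per agent lies between $2b-1$ and $2b+1$. It equals $2b+1$ if $N\ge2^{b+1}$ and all degrees are below $N/2-1$.

(b) Otherwise, there is an exact protocol, depending on the graph, that is not anchored and has at most $(N^2+1)2^b$ states per agent.

*Proof.* (a) The channel is regular, with $\rho_i$ a product of copies of any one $P(\cdot\mid u)$. Theorems 1 and 3 give anchoring and the lower bounds.

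For the upper bound, choose signals $u^0,u^1$ and a set $B$ with $w=P(B\mid u^1)-P(B\mid u^0)>0$. Send $u^0$ for $0$ and $u^1$ for $1$. The statistic

$$
\sum_{j\in\mathcal N_i}\big(\mathbb 1\{y_{ij}[t]\in B\}-P(B\mid u^0)\big)
$$

has the form (6), with weight $w$ on each link and a bounded, conditionally centered disturbance. So Theorem 4 applies.

(b) There are now $u^0,u^1,B$ with $P(B\mid u^0)=0<P(B\mid u^1)$. An observation in $B$ thus shows almost surely that $u^1$ was sent. To *announce* a number $z\in\{0,\dots,2NQ-1\}$, an agent sends $u^1$ when $t\equiv z\pmod{2NQ}$ and $u^0$ otherwise. An agent with nothing to announce sends $u^0$. If the announcement is kept up, a listening neighbor learns $z$ without error after an almost surely finite time.

Fix a rooted spanning tree. Each agent stores a partial sum, initially $\theta_i$, and the number of children it has heard. It listens to its children in a fixed order and adds their announced sums. After hearing all of them, it announces its own sum. The root instead computes $v=f(\boldsymbol\theta)$ and enters a *final* state that holds only $v$. A final agent announces $NQ+v$, and an agent that hears this from its parent enters the same final state.

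Almost surely, all agents become final with the correct value. There are at most $N\cdot NQ+Q$ states. The inputs $(1,0,0,\dots)$ and $(0,1,0,\dots)$ lead agent 1 to the same final state, so (2) fails for large $t$. ∎

**Remark 2.** Gaussian and binary symmetric links fall under (a), and erasure links under (b). The proof of (b) does not use independence between different links, so it also covers the stochastic quantizer simulated in [1]. Regularity likewise fails when a sender knows the corrupted value that its neighbors receive, in which case the network sum can be conserved [22].

## VII. CONCLUSIONS

Anchoring was proposed in [1] as a sufficient mechanism for exact average consensus. We showed that on regular channels it is also necessary, whatever local processing or coding is used. For $b$-bit values over independent identical links, these are exactly the channels on which it is necessary.

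The price is a doubling of memory. AAC is register-optimal among continuous deterministic protocols with the same robustness and locally uniform noise-free convergence. For $b\ge5$, on large Gaussian networks with degrees below $N/2-1$, the optimum is $2b+1$ bits: the anchor, the estimate and one more bit.

The protocol attaining this bound needs a common iteration index, and its time constant grows very quickly with $\sigma$ and $1/\mu$. It establishes the limit and is not meant as a practical replacement for AAC. A fast protocol with comparable memory, and the exact bit count on small or dense graphs, are not settled here.
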